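# Biased Supervision Buys Exploration: Warm-starting Contextual Bandits with Regret Independent of the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits that are warm-started with $n$ examples from an unknown, possibly misaligned labeler. Such examples can remove the number of actions from the regret, even when most of them are wrong. Suppose the labeler covers the best policy at level $\alpha$, apart from reward mass $\Delta$. Then an oracle-efficient algorithm attains regret
$$\tilde O\Big(\sqrt{T\ln|\Pi|/\alpha}+T\ln|\Pi|/(\alpha n)+T\Delta\Big)$$
over $T$ rounds against any finite policy class $\Pi$, with no model of the rewards or of the labeler. For large action sets and policy classes, this rate is optimal up to logarithmic factors, even if labels can be requested actively.

## 1 Introduction

Many learning systems begin with a batch of labeled examples and continue on feedback about their own decisions. A translation system is seeded with human translations and later observes user satisfaction. A recommender is seeded with editorial choices and later observes clicks. The second phase is a contextual bandit (CB) problem, and the labels from the first phase need not agree with its rewards.

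Zhang et al. (2019) formalized this problem and proposed ARRoW-CB, which searches for a good weighting of the two sources. Their theory has two limitations. First, their bound for the best weighting is within a constant factor of their bound for the better single source (their Proposition 3). Labels with a constant bias therefore bring no lasting gain. Second, the regret grows with the number of actions $K$, which in translation is the number of sentences. Can the two sources together solve problems that neither solves alone?

We show that they can. The labels are used to decide *where to explore*, and the rewards are used to decide *what is good*. The labeler only has to propose a good action some fraction $\alpha$ of the time (§2).

Our main result is an algorithm whose regret has $1/\alpha$ in place of $K$ (§3.1). About $\sqrt{T\ln|\Pi|/\alpha}$ labels suffice for this, and the algorithm searches $\Pi$ only through a classification oracle. As an example, take multiclass classification with infinitely many classes and about $\sqrt T$ labels, 99% of which are systematically wrong. Either source alone can force linear regret. Together they give regret $\tilde O(\sqrt{T\ln|\Pi|})$, the rate of a learner who sees a clean label in every round.

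A second algorithm extends the guarantee to randomized policies, episodic reinforcement learning and all PAC-learnable classes (§3.2). It also handles the setting in which the supervised source is the ground truth (§4). Lower bounds show that every term in the rate is necessary (§5).

Zhang et al. asked about exploration beyond $\epsilon$-greedy and about active querying. Under coverage, our results answer both questions: optimal exploration is possible with an oracle, and active queries do not improve the minimax rate.

**Relation to prior work.** Without a warm start, regret $\tilde O(\sqrt{KT\ln|\Pi|})$ is attainable (Auer et al., 2002), also with an oracle (Dudík et al., 2011; Agarwal et al., 2014). For large classes, the factor $\sqrt K$ is unavoidable even with multiclass rewards (Erez et al., 2024). A density ratio can replace $K$ when the reference distribution is known (Krishnamurthy et al., 2019), or when rewards and propensities are logged (Gabbianelli et al., 2024; Sakhi et al., 2024). Our warm start has neither rewards nor propensities.

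Other work on auxiliary data assumes a known bias bound (Cheung and Lyu, 2024), a value-function class (Song et al., 2023) or a reward class (Joshi et al., 2025). Sriraman et al. (2026) study imitation of a noisy expert.

The closest techniques are those of Cohen et al. (2025) and Erez et al. (2026). The former learn a list of labels that captures the correct predictions of a hypothesis. The latter build a low-variance exploration distribution for sparse rewards. Both run multiplicative weights over the whole class and target the quality of a final policy. Exploring in this way and then committing leads to regret of order $T^{2/3}$.

We borrow three tools. Letting a policy's variance grow with its estimated regret is due to Dudík et al. (2011) and Agarwal et al. (2014). Our scores are a variant of logarithmic smoothing (Sakhi et al., 2024). Our second algorithm uses the Soft-Bayes update (Orseau et al., 2017) with several learning rates (Gaillard et al., 2014); Zimmert and Marinov (2024) use related updates for bandits.

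## 2 Notation and Problem Specification

Write $I(\cdot)$ for an indicator and $[k]=\{1,\dots,k\}$. The context set $\mathcal X$ and the action set $\mathcal A$ are countable, and $K=|\mathcal A|$ may be infinite. A context-action pair is denoted by $z=(x,a)$. We use rewards, that is, one minus costs.

**Warm-start:** The learner is given $n$ i.i.d. pairs from an unknown distribution $\nu$ on $\mathcal X\times\mathcal A$.

**Interaction:** In each round $t\in[T]$, a context $x_t$ and a reward vector in $[0,1]^{\mathcal A}$ are drawn afresh from an unknown distribution $D^b$. The learner sees $x_t$, draws $a_t\sim p_t(\cdot\mid x_t)$ and observes only the reward $r_t$ of $a_t$. We write $z_t=(x_t,a_t)$.

For a policy $\pi$, let $\pi(z)=\pi(a\mid x)$. Put $u(x,a)=D^b(x)\,\mathbb E[r(a)\mid x]$. The value of a policy and the regret are
$$R(\pi)=\sum_z u(z)\pi(z),\qquad R^*=\max_{\pi\in\Pi}R(\pi),\qquad \mathbf R^b=\sum_{t=1}^T\big(R^*-R(p_t)\big).$$
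Zhang et al. condition the regret on the contexts. By the Hoeffding and Azuma inequalities, the two versions differ by $O(\sqrt{T\ln(2|\Pi|/\delta)})$ with probability $1-\delta$.

Unless stated otherwise, $\Pi$ is finite and its policies are deterministic. We write $Z_\pi=\{(x,\pi(x)):x\in\mathcal X\}$, and $Z_L=\bigcup_{\pi\in L}Z_\pi$ for $L\subseteq\Pi$. An *oracle call* takes finitely many pairs with nonnegative weights and returns a $\pi\in\Pi$ maximizing the weight in $Z_\pi$. This is the usual cost-sensitive classification oracle.

**Definition 1.** For $\alpha>0$, the *covered value* of $\pi$ is
$$R_\alpha(\pi)=\sum_z\min\{u(z)\pi(z),\ \nu(z)/\alpha\}.$$
For $\alpha\in(0,1]$, an instance is *$(\alpha,\Delta)$-covered* if $\max_{\pi\in\Pi}R_\alpha(\pi)\ge R^*-\Delta$.

This is single-policy coverage, required only where the policy earns reward. The rest of $\nu$ is unrestricted. The two context distributions may differ, although they agree in the following examples.

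**Example 1: corrupted labels.** Let $r(a)=I(a=y)$ for a true label $y$. Suppose the warm-start label equals $y$ with probability at least $1-p$ given $(x,y)$, where $p<1$. Then $\nu\ge(1-p)u$, so the instance is $(1-p,0)$-covered for every $\Pi$. This includes all three noise models in the experiments of Zhang et al. Their analysis of general corruption carries a bias of $2p$ (their Claim 3).

**Example 2: a weak expert.** Let the rewards be arbitrary. Suppose the labeler agrees with an optimal policy with probability at least $\alpha$ at every context outside a set of probability $\Delta$. Then the instance is $(\alpha,\Delta)$-covered.

**Example 3: cost vectors.** Given an example $(x,c^s)$, choose its label uniformly among the $k$ cheapest actions. The instance is $(1/k,\Delta)$-covered, where $\Delta$ is the probability that the optimal policy's action is not among them.

A minimum is at most any convex combination of its arguments. Hence, for every $g:\mathcal X\times\mathcal A\to[0,1]$,
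$$R_\alpha(\pi)\le\sum_z u(z)\pi(z)\big(1-g(z)\big)+\frac1\alpha\sum_{z:\,\pi(z)>0}\nu(z)g(z).\tag{1}$$

Throughout, $\delta\in(0,1)$ and
$$J=\lceil\log_2T\rceil+2,\qquad d=\ln\big(10J^3|\Pi|/\delta\big).$$

### 2.1 Failure of Simple Strategies

The labels alone are not enough. If the labeler follows each of two policies half of the time, the warm start looks the same whichever of them is optimal. The rewards alone are not enough either, since Theorem 4 with $\Delta=1$ gives linear regret when $K\ge T$.

One would like to explore by sampling from the labeler. However, the labeler is not available at new contexts, and it need not belong to any learnable class.

A remaining option is to fit a list of policies to the labels and explore with that list. Capturing every policy up to mass $\kappa$ can take $1/\kappa$ policies. Such a list has description length about $d/\kappa$, so a uniform convergence argument needs $d/\kappa^2$ labels. Regret $\sqrt T$ calls for $\kappa\approx T^{-1/2}$, and hence for about $T$ labels. Our algorithm needs only $\tilde O(d/\kappa)$.

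## 3 Contextual Bandit Ground Truth Setting

### 3.1 Algorithm

**Intuition.** We score each policy pessimistically, so it loses credit for rewards on pairs that we rarely play. By (1), this loss is controlled by the $\nu$-mass of those pairs, which can be measured on the warm start.

Exploration thus becomes a set cover problem over labeled pairs. Each policy has a price that grows with its estimated regret. We buy a policy when the uncovered mass that it explains exceeds its price. The total mass is one, so the total price is bounded regardless of $K$.

A greedy cover overfits its sample. We correct this by repeating the greedy pass on fresh samples, with slowly rising thresholds. Each pass only has to repair the overfitting of the previous pass, which is proportional to what that pass bought. The spending then halves at every pass, and the last pass buys nothing. An empty pass on a fresh sample certifies the cover.

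> **Algorithm 1: Exploration by covering the warm start**
>
> **Require:** $n\ge J^2$ warm-start pairs, horizon $T$, exploration parameter $\epsilon\in(0,1]$.
>
> Form $J^2$ disjoint blocks of $s=\lfloor n/J^2\rfloor$ pairs, and reserve $J$ blocks for each epoch. Set $\kappa=1/T+200J^2d/s$, $\ \eta_j=2^{-j}/(2J)$ and $f_1\equiv0$.
>
> **For** epochs $m=1,2,\dots$, until round $T$:
>
> 1. Find $\hat\pi_m\in\arg\max_\pi f_m(\pi)$. Let $G_m(\pi)=f_m(\hat\pi_m)-f_m(\pi)$.
> 2. For each $j\in[J]$, compute $L^j=\mathrm{Cover}(c_j)$ on this epoch's blocks, with prices $c_j(\pi)=\kappa+2^{-j}\big(1+G_m(\pi)/\epsilon\big)$.
> 3. Give each $\pi$ probability $\sum_j\eta_jI(\pi\in L^j)$, and give the remainder to $\hat\pi_m$. Call this mixture $\bar p_m$. (If the probabilities sum to more than one, use $\hat\pi_m$ alone.)
> 4. Play $\bar p_m$ for $\tau_m=2^{m-1}$ rounds.
> 5. Summing over these rounds, set
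> $$f_{m+1}(\pi)=\max_{i\in[J]}\ \frac1{\eta_i\tau_m}\Big(\sum_t r_t\,I(z_t\in Z_\pi)\ln\Big(1+\frac{\eta_i}{\bar p_m(z_t)}\Big)-d\Big).$$

> **Algorithm 2: Cover$(c)$**
>
> Start with $L=\emptyset$. **For** passes $k=1,\dots,J$:
>
> 1. Let $\hat\nu_k$ be the empirical distribution of the $k$-th block, and let $\theta_k=(1+1/J)^{k-1}$.
> 2. While some $\pi\in\Pi$ has $\hat\nu_k(Z_\pi\setminus Z_L)>\theta_k\,c(\pi)$, add one such $\pi$ to $L$.
>
> **Return** $L$.

The proof of the main theorem is in Appendix A.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 makes at most $n/d+2J^4$ oracle calls and satisfies*
$$\frac1T\mathbf R^b\le\frac43(\epsilon+\Delta)+\frac{800\,J^3d}{\alpha\,\epsilon\,T}+\frac{3200\,J^4d}{\alpha\,n}$$
*simultaneously for all $(\alpha,\Delta)$ such that the instance is $(\alpha,\Delta)$-covered.*

The first term pays for exploration and for the reward that the labeler misses. The second is the error in estimating rewards. The third is the error in learning where to explore, and it decays as $1/n$. The algorithm never enumerates actions. Taking $\epsilon=\min\{1,\sqrt{d/(\alpha T)}\}$ gives
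$$\mathbf R^b=\tilde O\Big(\sqrt{Td/\alpha}+\frac{Td}{\alpha n}+T\Delta\Big).\tag{2}$$

**Identical distributions:** With clean multiclass labels, $\alpha=1$ and $\Delta=0$. The average regret is then $\tilde O(\sqrt{d/T}+d/n)$. The usual single-source rates are $\sqrt{d/n}$ and $\sqrt{Kd/T}$.

**Unknown coverage:** The choice $\epsilon=\min\{1,\sqrt{d/T}\}$ needs no knowledge of $\alpha$ or $\Delta$. It gives (2) with first term $\sqrt{Td}/\alpha$. Theorem 4(b) shows that this trade-off is unavoidable.

### 3.2 Randomized Policies, Episodes and Infinite Classes

If computation is not a concern, a simpler algorithm applies more widely. It takes a small likelihood step towards each of its own rewarded actions. Occasionally it takes the same step towards a warm-start example instead. Here $\Pi$ may contain randomized policies.

> **Algorithm 3: Soft-Bayes with replay**
>
> **Require:** a positive prior $\omega$ on $\Pi$, replay probability $\epsilon\in(0,1/2]$.
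>
> Set $q_i=2^{-i}$ and $w(\pi,i)=\omega(\pi)/J$ for $i\in[J]$. **For** $t=1,\dots,T$:
>
> 1. Draw $(\pi,i)$ with probability proportional to $w(\pi,i)q_i$, and play $\pi$. Thus $p_t=\sum w(\pi,i)q_i\,\pi\big/\sum w(\pi,i)q_i$.
> 2. With probability $\epsilon$, select as $z$ the next unused warm-start pair. Otherwise select $z=z_t$ with probability $r_t$, and nothing with probability $1-r_t$.
> 3. If some $z$ with $p_t(z)>0$ was selected, multiply every $w(\pi,i)$ by $1-q_i+q_i\,\pi(z)/p_t(z)$.

**Theorem 2.** *Suppose each replayed pair has law $\nu$ given the earlier rounds. Let $d_\pi=\ln\frac{J}{\omega(\pi)\delta}$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and $\alpha\in(0,1]$,*
$$\frac1T\sum_{t=1}^TR(p_t)\ \ge\ R_\alpha(\pi)-2\epsilon-\frac{8d_\pi}{\alpha\,\epsilon\,T}.$$
*If $\epsilon\le n/(2T)$, then $n$ examples suffice except with probability $e^{-n/6}$.*

The uniform prior and $\epsilon=\min\{\frac12,\frac n{2T},\sqrt{d/(\alpha T)}\}$ give (2) with no hidden logarithms. Theorem 2 and the following corollaries are proved in Appendix B.

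**Comparison with reweighting:** Coverage and the similarity condition of Zhang et al. are different assumptions, and one algorithm can exploit both. Suppose $K<\infty$, $n$ is even, and the examples are cost vectors drawn from $D^s$. Let $R^s$ denote value under $D^s$. In their terminology, $D^s$ is $(\sigma,\beta)$-similar to $D^b$ if
$$R^s(\pi^*)-R^s(\pi)\ge\sigma\big(R^*-R(\pi)\big)-\beta\quad\text{for all }\pi\in\Pi,$$
where $\pi^*$ maximizes $R$. We take $\sigma>0$.

**Corollary 1.** *For each $\epsilon\le1/2$, Algorithm 3 can be configured, without knowledge of $\alpha,\Delta,\sigma,\beta$, so that with probability at least $1-2\delta-e^{-n/12}$,*
$$\frac1T\mathbf R^b\le2\epsilon+\min\Big\{\Delta+\frac{24d}{\alpha\epsilon T}+\frac{32d}{\alpha n},\ \ \frac{24Kd}{\epsilon T},\ \ \frac{\beta+2\sqrt{d/n}}{\sigma}+\frac{24\ln(2J/\delta)}{\epsilon T}\Big\}.$$

By their Proposition 3, the bound in Theorem 1 of Zhang et al. is at least of order
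$$\epsilon+\sqrt{\tfrac{K\ln(T/\delta)}{\epsilon T}}+\min\Big\{\sqrt{\tfrac{Kd}{\epsilon T}},\ \tfrac{\beta+\sqrt{d/n}}\sigma\Big\}.$$
So Corollary 1 is at least as strong, up to a constant, whenever their bound is nontrivial.

**Episodes:** Let each round be a finite episode with return in $[0,1]$, in an unknown and possibly partially observed environment. Let $z$ be the trajectory of observations and actions, and let $\pi(z)$ be the product of the action probabilities along it. The warm start consists of trajectories without rewards.

**Corollary 2.** *Suppose $\nu$ is at least $\alpha$ times the trajectory law of an optimal policy in $\Pi$. Then Algorithm 3 attains (2) with $\Delta=0$, with no further dependence on the horizon, the states or the actions.*

**Infinite classes:** Call a class of deterministic policies *learnable at level $\alpha$* if some learner's expected average regret tends to zero as $n=T\to\infty$, uniformly over $(\alpha,0)$-covered instances. Maxima over $\Pi$ are read as suprema.

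**Corollary 3.** *For every $\alpha\in(0,1]$, a class is learnable at level $\alpha$ if and only if it is PAC learnable from clean labels, that is, if and only if its Daniely–Shalev-Shwartz (DS) dimension is finite.*

## 4 Supervised Ground Truth Setting

Now the rewards are only a proxy. Let $\pi^s$ maximize $R^s$, and let $\mathbf R^s=\sum_t(R^s(\pi^s)-R^s(p_t))$.

Split the examples into two equal halves. Keep the policies whose empirical supervised value on the first half is within $2\sqrt{d/n}$ of the best. Run Algorithm 3 on these policies with the uniform prior, replaying the second half.

**Theorem 3.** *Suppose $R_\alpha(\pi^s)\ge R(\pi^s)-\Delta$. Suppose also that $D^b$ is $(\sigma,\beta)$-similar to $D^s$, meaning that $R(\pi^s)-R(\pi)\ge\sigma(R^s(\pi^s)-R^s(\pi))-\beta$ for all $\pi\in\Pi$. If $\epsilon\le\min\{\frac12,\frac n{4T}\}$, then with probability at least $1-2\delta-e^{-n/12}$,*
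$$\frac1T\mathbf R^s\le\min\Big\{4\sqrt{\frac dn},\ \ \frac1\sigma\Big(\beta+\Delta+2\epsilon+\frac{8d}{\alpha\epsilon T}\Big)\Big\}.$$

The first bound holds however poor the proxy is. For a faithful proxy, large $T$ and tuned $\epsilon$, the second reaches order $d/(\alpha n)$. In comparison, Theorem 2 of Zhang et al. contains a term of order $n^{-1/2}$ for every $T$, and its gain from the proxy depends on $K$. The proof is in Appendix C.

## 5 Lower Bounds

We allow the learner to be *active*. It may save any of its $n$ labels and spend them, after acting in a round, on that round's context. The supervised cost vectors in our instances are the zero-one costs of the labels, so they carry no further information.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $2\le K<\infty$, $n\ge1$, $T\ge1024$ and $N\ge(128K(n+T))^2$. Put $\bar d=\ln N/\ln(eKT)$. There is a class of $N+1$ policies such that the following hold for all $\alpha\in(0,1]$, $\Delta\in[0,1]$ and all active learners.*

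*(a) On some $(\alpha,\Delta)$-covered instance,*
$$\mathbb E\,\mathbf R^b\ge c\min\Big\{T,\ \sqrt{KT\bar d},\ \sqrt{T\bar d/\alpha}+\frac{T\bar d}{\alpha n}+T\Delta\Big\}.$$

*(b) Let $\alpha\ge1/(K-1)$ and $0<\epsilon\le c\min\{1,\sqrt{\bar d/(\alpha T)}\}$. If $\mathbb E\,\mathbf R^b\le\epsilon T$ on all $(1,0)$-covered instances, then $\mathbb E\,\mathbf R^b\ge c\min\{T,\bar d/(\alpha\epsilon)\}$ on some $(\alpha,0)$-covered instance.*

Up to logarithmic factors, part (a) matches the better of (2) and ignoring the warm start. It therefore determines the minimax regret once $|\Pi|$ exceeds a fixed polynomial in $K$, $n$ and $T$. Part (b) matches the dependence on $\epsilon$ in Theorem 1. The proof is in Appendix D.

## 6 Discussion and Future Work

Labels that are too biased to estimate rewards can still tell a learner where to explore. Coverage measures how useful they are for this purpose, and a vanishing fraction of labeled rounds is enough to obtain the full benefit.

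Several questions remain. The constants and logarithms in Theorem 1 are not optimized, and we have not run experiments. Algorithm 3 enumerates its class, so an efficient method for randomized policies is open. We assume i.i.d. examples, which excludes an adversary who inserts examples after inspecting the clean ones. Finally, Corollary 2 requires coverage of whole trajectories, which can be exponentially small when a demonstrator errs independently at every step.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Brukhim, Carmon, Dinur, Moran, Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- Cheung, Lyu. Online bandits with (biased) offline data. arXiv:2405.02594, 2024.
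- Cohen, Erez, Hanneke, Koren, Mansour, Moran, Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- Daniely, Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- David, Moran, Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- Erez, Cohen, Koren, Mansour, Moran. The real price of bandit information in multiclass classification. COLT, 2024.
- Erez, Chen, Cohen, Koren, Mansour, Moran, Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- Gabbianelli, Neu, Papini. Importance-weighted offline learning done right. ALT, 2024.
- Gaillard, Stoltz, van Erven. A second-order bound with excess losses. COLT, 2014.
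- Joshi, Li, Bhandari, Kasiviswanathan, Ma, Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- Krishnamurthy, Langford, Slivkins, Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. COLT, 2019.
- Orseau, Lattimore, Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.
- Sakhi, Aouali, Alquier, Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun. Hybrid RL: Using both offline and online data can make RL efficient. ICLR, 2023.
- Sriraman, Liu, Hsu, Block. Behavior cloning is not all you need. arXiv:2606.30923, 2026.
- Zhang, Agarwal, Daumé III, Langford, Negahban. Warm-starting contextual bandits: Robustly combining supervised and bandit feedback. ICML, 2019.
- Zimmert, Marinov. PRODuctive bandits: Importance weighting no more. NeurIPS, 2024.

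## A Proof of Theorem 1

Write $c(L)=\sum_{\pi\in L}c(\pi)$. In epoch $m$, let $g_i(z)=\eta_i/(\eta_i+\bar p_m(z))$. There are at most $J$ epochs.

**Proof of Theorem 1.** The prices of an epoch are independent of that epoch's blocks. Hence Lemma 1 below applies to each of the at most $J^2$ calls to Cover. Lemma 3 applies to each completed epoch. The total failure probability is at most $(8J^3+2J^2)|\Pi|e^{-d}\le\delta$. We work on the complementary event, which does not depend on $(\alpha,\Delta)$.

By Lemma 1, in every epoch,
$$\sum_{j=1}^J\sum_{\pi\in L^j}\eta_j\Big(1+\frac{G_m(\pi)}\epsilon\Big)\le\sum_{j=1}^J\frac{c_j(L^j)}{2J}\le1.\tag{3}$$
So the mixture in step 3 is valid, and the mean of $G_m$ under it is at most $\epsilon$.

Fix $\pi^\circ$ with $R_\alpha(\pi^\circ)\ge R^*-\Delta$, and let $e_m=R^*-f_m(\pi^\circ)$. We have $f_m\le R$ on $\Pi$, trivially for $m=1$ and by Lemma 3 otherwise. Hence $G_m(\pi^\circ)\le e_m$, and
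$$R(\bar p_m)\ge f_m(\hat\pi_m)-\epsilon\ge R^*-e_m-\epsilon.\tag{4}$$

We may assume $24J/(\alpha\epsilon)\le T$, since otherwise the claimed bound exceeds one. Let $i$ be the least integer with $2^i\ge24J/(\alpha\epsilon)$. Then $i\in[J]$ and $1/\eta_i\le96J^2/(\alpha\epsilon)$. Applying Lemma 3, inequality (1) and Lemma 2 gives
$$\begin{aligned}f_{m+1}(\pi^\circ)&\ge R_\alpha(\pi^\circ)-\frac1\alpha\sum_{z\in Z_{\pi^\circ}}\nu(z)g_i(z)-\frac{2d}{\eta_i\tau_m}\\&\ge R^*-\Delta-\frac{6\kappa}\alpha-\frac{\epsilon+e_m}4-\frac{2d}{\eta_i\tau_m}.\end{aligned}$$

Put $A=\Delta+6\kappa/\alpha+\epsilon/4$ and $B=2d/\eta_i$. The last display says that $e_{m+1}\le A+e_m/4+B/\tau_m$. Since $e_1\le1\le4B$ and $\tau_{m+1}=2\tau_m$, induction gives $e_m\le\frac43A+4B/\tau_m$. Summing (4) over all rounds,
$$\mathbf R^b\le T\Big(\epsilon+\frac43A\Big)+4BJ\le T\Big(\frac43(\epsilon+\Delta)+\frac{8\kappa}\alpha\Big)+\frac{768J^3d}{\alpha\epsilon}.$$
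Since $s\ge n/(2J^2)$, we have $\kappa\le1/T+400J^4d/n$. The regret bound follows.

It remains to count oracle calls. Testing the loop condition in Cover amounts to maximizing $\hat\nu_k(Z_\pi\setminus Z_L)+\theta_k2^{-j}f_m(\pi)/\epsilon$ over $\pi$. Each of the $J$ expressions whose maximum is $f_m$ is a nonnegatively weighted count of pairs in $Z_\pi$, minus a constant. So one test takes at most $J$ calls, as does finding $\hat\pi_m$.

Each call to Cover adds at most $2/\kappa$ policies and has $J$ unsuccessful tests. The total is at most $J^3(2/\kappa+J)+J^2\le n/d+2J^4$. ∎

The next lemma is the source of the $1/n$ rate.

**Lemma 1.** *Fix prices $c\ge\kappa$ before the blocks are drawn. With probability at least $1-8J|\Pi|e^{-d}$, Cover returns a list $L$ with $c(L)\le2$ and $\nu(Z_\pi\setminus Z_L)\le3c(\pi)$ for all $\pi\in\Pi$.*

**Proof.** Let $\gamma=1/(10J)$. Let $L_k$ be the set of policies added in pass $k$. Put $U_k=Z_{L_1\cup\dots\cup L_k}$ and $U_0=\emptyset$.

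*Concentration.* For a fixed set $A$ and real $\lambda$, we have $\mathbb E e^{\lambda s\hat\nu_k(A)}\le\exp(s\nu(A)(e^\lambda-1))$. Take $\lambda=\pm\gamma$, and use $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. By Markov's inequality, with probability at least $1-2e^{-y}$,
$$\hat\nu_k(A)\le(1+\gamma)\nu(A)+\frac{2y}{\gamma s},\qquad \nu(A)\le(1+\gamma)\hat\nu_k(A)+\frac{2y}{\gamma s}.$$

Condition on the blocks before $k$. For $F,F'\subseteq\Pi$, not both empty, apply these bounds to
$$A=Z_{F'}\setminus(U_{k-1}\cup Z_F)\quad\text{with}\quad y=(|F|+|F'|)\,d.$$
The failure probabilities sum to at most $2\big((1+e^{-d})^{2|\Pi|}-1\big)\le8|\Pi|e^{-d}$. The choice of $\kappa$ gives $2d/(\gamma s)\le\gamma\kappa$. So, with the stated probability, for all $k,F,F'$,
$$\hat\nu_k(A)\le(1+\gamma)\nu(A)+\gamma\big(c(F)+c(F')\big),\tag{5}$$
$$\nu(A)\le(1+\gamma)\hat\nu_k(A)+\gamma\big(c(F)+c(F')\big).\tag{6}$$

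*The spending halves.* Suppose $L_{k+1}\ne\emptyset$, and let $A=Z_{L_{k+1}}\setminus U_k$. The rule for adding policies in pass $k+1$ gives $\hat\nu_{k+1}(A)\ge\theta_{k+1}c(L_{k+1})$. The stopping condition of pass $k$ gives $\hat\nu_k(A)\le\theta_kc(L_{k+1})$.

Apply (5) in pass $k+1$ with $(F,F')=(\emptyset,L_{k+1})$. Then apply (6) in pass $k$ with $(F,F')=(L_k,L_{k+1})$. This yields
$$\begin{aligned}\theta_{k+1}c(L_{k+1})&\le(1+\gamma)\nu(A)+\gamma c(L_{k+1})\\&\le\big((1+\gamma)^2\theta_k+\gamma(2+\gamma)\big)c(L_{k+1})+\gamma(1+\gamma)c(L_k)\\&\le(1+6\gamma)\,\theta_k\,c(L_{k+1})+2\gamma\,c(L_k).\end{aligned}$$
Since $\theta_{k+1}=(1+10\gamma)\theta_k$ and $\theta_k\ge1$, we obtain $c(L_{k+1})\le c(L_k)/2$. The rule for adding policies also gives $c(L_1)\le1$. Hence $c(L)\le2$.

*The last pass is empty.* We have $c(L_J)\le2^{1-J}<1/T\le\kappa$, so $L_J=\emptyset$ and $Z_L=U_{J-1}$. Apply (6) in pass $J$ with $(F,F')=(\emptyset,\{\pi\})$, together with the stopping condition:
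$$\nu(Z_\pi\setminus Z_L)\le\big((1+\gamma)\theta_J+\gamma\big)c(\pi)\le(1+1/J)^Jc(\pi)\le3c(\pi).\qquad∎$$

**Lemma 2.** *Suppose the conclusion of Lemma 1 holds for $L^1,\dots,L^J$ in epoch $m$. Then for all $\pi\in\Pi$ and $i\in[J]$,*
$$\sum_{z\in Z_\pi}\nu(z)g_i(z)\le6\kappa+6J\,2^{-i}\big(1+G_m(\pi)/\epsilon\big).$$

**Proof.** Set $L^0=\emptyset$, and define $c_0$ by the same formula as the other prices. As $c_0\ge1$, the bound $\nu(Z_\pi\setminus Z_{L^j})\le3c_j(\pi)$ also holds for $j=0$.

By (3) the mixture is valid. On $Z_{L^j}$ we therefore have $\bar p_m\ge\eta_j$, and so $g_i\le2^{j-i}$.

Given $z$, let $j$ be the least index in $[i]$ with $z\in Z_{L^j}$, or let $j=i$ if there is none. In both cases $g_i(z)\le2^{j-i}$ and $z\notin Z_{L^{j-1}}$. Therefore
$$\sum_{z\in Z_\pi}\nu(z)g_i(z)\le\sum_{j=1}^i2^{j-i}\,\nu(Z_\pi\setminus Z_{L^{j-1}})\le3\sum_{j=1}^i2^{j-i}c_{j-1}(\pi).$$
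Substituting the prices gives the claim. ∎

**Lemma 3.** *Fix a completed epoch $m$. With probability at least $1-2J|\Pi|e^{-d}$, for all $\pi\in\Pi$ and $i\in[J]$,*
$$\sum_{z\in Z_\pi}u(z)\big(1-g_i(z)\big)-\frac{2d}{\eta_i\tau_m}\ \le\ f_{m+1}(\pi)\ \le\ R(\pi).$$

**Proof.** Condition on $\bar p_m$, and fix $\pi$ and $i$. The variables $Y_t=r_tI(z_t\in Z_\pi)\ln(1+\eta_i/\bar p_m(z_t))$ are i.i.d. within the epoch. For $r\in[0,1]$ and $v>-1$, we have $(1+v)^r\le1+rv$. Since $\bar p_mg_i=\eta_i(1-g_i)$, it follows that
$$\mathbb Ee^{Y_t}\le1+\eta_iR(\pi),\qquad\mathbb Ee^{-Y_t}\le1-\sum_{Z_\pi}u\,\bar p_m\,g_i=1-\eta_i\sum_{Z_\pi}u\,(1-g_i).$$
By Markov's inequality, with probability at least $1-2e^{-d}$,
$$\eta_i\tau_m\sum_{Z_\pi}u\,(1-g_i)-d\ \le\ \sum_tY_t\ \le\ \eta_i\tau_mR(\pi)+d.$$
A union bound over $\pi$ and $i$ finishes the proof. ∎

## B Proofs of Theorem 2 and Its Corollaries

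**Proof of Theorem 2.** By the definition of $p_t$, each update preserves the total weight, which is one. All weights stay positive.

Fix $(\pi,i)$ and write $q=q_i$. Let $F_t$ be the factor multiplying $w(\pi,i)$ in round $t$, with $F_t=1$ if there is no update. Since no weight exceeds one,
$$\prod_tF_t\le J/\omega(\pi)\le e^{d_\pi}.\tag{7}$$

Condition on the earlier rounds and write $p=p_t$. Define $g=q\pi/((1-q)p+q\pi)$ where $p>0$. Where $p=0$, we also have $\pi=0$, and we set $g=0$. Where $p>0$, the update factor equals $(1-q)/(1-g)$. Thus, whenever $z$ is selected,
$$\frac1{F_t}-1\le\frac{q-g(z)}{1-q}.$$
We also have the pointwise bound
$$p\,g=\frac{q\pi(1-g)}{1-q}\ge q\pi(1-g).$$

A pair $z$ is selected with probability $\epsilon\nu(z)+(1-\epsilon)u(z)p(z)$. Hence
$$\begin{aligned}(1-q)\,\mathbb E[1/F_t-1]&\le q\epsilon+q(1-\epsilon)R(p)-\epsilon\sum_z\nu g-(1-\epsilon)\sum_zu\,p\,g\\&\le q\epsilon+q(1-\epsilon)\Big(R(p)-\frac\epsilon q\sum_z\nu g-\sum_zu\,\pi\,(1-g)\Big)\\&\le q\epsilon+q(1-\epsilon)\big(R(p)-R_{q/\epsilon}(\pi)\big),\end{aligned}$$
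where the last step is (1).

Let $b_t$ be the final expression divided by $1-q$. Then $\mathbb E[1/F_t]\le e^{b_t}$, so the partial products of $e^{-b_t}/F_t$ form a nonnegative supermartingale. By Markov's inequality and (7), we have $-\sum_tb_t\le2d_\pi$ with probability at least $1-e^{-d_\pi}$. These failure probabilities sum to $\delta$ over all $(\pi,i)$. Since $\epsilon\le1/2$, rearranging gives
$$\sum_t\big(R_{q/\epsilon}(\pi)-R(p_t)\big)\le2\epsilon T+4d_\pi/q.$$

If $\alpha\epsilon<2^{-J}$, the claim is trivial. Otherwise some $q_i$ lies in $(\alpha\epsilon/2,\alpha\epsilon]$, and the claim follows from $R_{q_i/\epsilon}\ge R_\alpha$.

Finally, the number of replays is binomial with mean $\epsilon T\le n/2$. By the Chernoff bound it exceeds $n$ with probability at most $e^{-n/6}$. ∎

**Proof of Corollary 1.** Let $\hat\pi$ maximize the empirical supervised value on the first half of the examples. By Hoeffding's inequality, with probability $1-\delta$ all these empirical values are accurate to within $\sqrt{d/n}$. Similarity then gives $R^*-R(\hat\pi)\le(\beta+2\sqrt{d/n})/\sigma$.

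Let $\omega$ put mass $1/2$ on $\hat\pi$ and spread the other half uniformly over $\Pi$. In a replay step, select one of the following:

- a pair from the second half, with probability $\lambda=\min\{1/3,\,n/(4\epsilon T)\}$;
- the context $x_t$ with a uniformly random action, with probability $1/3$;
- the pair $(x_t,\hat\pi(x_t))$, with the remaining probability.

Let $R'$ denote covered value under this mixture. Then $R'_{\lambda\alpha}\ge R_\alpha$, $\ R'_{1/(3K)}=R$ and $R'_{1/3}(\hat\pi)=R(\hat\pi)$. Theorem 2, applied conditionally on the first half, gives the three bounds. The expected number of examples used is at most $n/4$, so the second half runs out with probability at most $e^{-n/12}$. ∎

**Proof of Corollary 2.** Under any policy $\pi$, a trajectory $z$ has probability $e(z)\pi(z)$, where $e$ depends only on the environment. The mean return given $z$ does not depend on the policy. Let $u(z)$ be $e(z)$ times this mean.

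Then $R(\pi)=\sum_zu(z)\pi(z)$, and Algorithm 3 selects $z$ with probability $\epsilon\nu(z)+(1-\epsilon)u(z)p_t(z)$. The proof of Theorem 2 uses nothing else about the environment. Finally, $\nu\ge\alpha e\pi^*\ge\alpha u\pi^*$ implies $R_\alpha(\pi^*)=R^*$. ∎

**Proof of Corollary 3.** We use two known facts.

- A class is PAC learnable if and only if its DS dimension is finite (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).
- Such a class admits sample compression (David et al., 2016; Brukhim et al., 2022). For each $m$ there are $k=\mathrm{polylog}(m)$ and a map $\Phi$ from sequences of at most $k$ pairs to deterministic policies, with the following property. If at most $m$ pairs lie in one $Z_\pi$ with $\pi\in\Pi$, then they all lie in $Z_{\Phi(v)}$ for some sequence $v$ of at most $k$ of them.

Suppose the DS dimension is finite. Following Cohen et al. (2025), apply $\Phi$ to all sequences of at most $k$ of the first $m=\lfloor n/2\rfloor$ examples. This gives a class $\mathcal F$ of size at most $(m+1)^k$.

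Fix $\pi\in\Pi$. For some $f\in\mathcal F$, none of the $m$ examples lies in $Z_\pi\setminus Z_f$. For any fixed index sequence, the probability that this happens while $\nu(Z_\pi\setminus Z_f)>y$ is at most $e^{-y(m-k)}$. So with probability $1-\delta$, some $f\in\mathcal F$ satisfies
$$R_\alpha(f)\ge R_\alpha(\pi)-\frac{\nu(Z_\pi\setminus Z_f)}\alpha\ge R_\alpha(\pi)-\frac{k\ln(m+1)+\ln(1/\delta)}{\alpha(m-k)}.$$
Run Algorithm 3 on $\mathcal F$ with the remaining examples, $\epsilon=T^{-1/2}$ and $\delta=1/T$. By Theorem 2, the expected average regret vanishes uniformly.

Conversely, a realizable classification problem with clean labels is $(\alpha,0)$-covered, by Example 1. Any learner can be simulated on it using $n+T$ labeled examples. For a uniformly random $t$, the expected error of $p_t$ equals the expected average regret. Predicting the most likely action of $p_t$ at most doubles the error. So $\Pi$ is PAC learnable. ∎

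## C Proof of Theorem 3

With probability $1-\delta$, every empirical value on the first half is within $\sqrt{d/n}$ of its mean. Then $\pi^s$ is kept, and every kept policy is within $4\sqrt{d/n}$ of it under $R^s$. Each $p_t$ is a mixture of kept policies, which gives the first bound.

By linearity, the similarity condition also holds for mixtures. Hence
$$\sigma\big(R^s(\pi^s)-R^s(p_t)\big)\le\beta+\Delta+R_\alpha(\pi^s)-R(p_t).$$
Average over $t$ and apply Theorem 2, conditionally on the first half and with $n/2$ examples. ∎

## D Proof of Theorem 4

Let $\mathcal A=\{0,\dots,K-1\}$ and $\mathcal X=\mathcal A^N$. The policies are $\pi_0\equiv0$ and the coordinate maps $\pi_i(x)=x^i$ for $i\in[N]$.

The instances have parameters $k\in[K-1]$, $\rho\in[0,1]$ and $\gamma\in(0,1/4]$. Let $\xi$ put mass $1-\gamma$ on $0$ and mass $\gamma/k$ on each of $1,\dots,k$. Contexts have i.i.d. coordinates with law $\xi$.

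Each drawn context comes with a hidden action $h$. In instance $P_i$, for $i\in[N]$, we set $h=x^i$. In instance $P_0$, we draw $h\sim\xi$ independently of $x$. Action $0$ has reward $1/6$, and an action $a\ne0$ has reward $I(a=h)/3$. The labeler has three branches:

- with probability $\rho/3$ it reports $h$;
- with probability $1/3$ it reports a uniform element of $[k]$;
- otherwise it reports $0$.

In $P_0$, every nonzero action has mean reward at most $1/12$. So $\pi_0$ is optimal and the instance is $(1,0)$-covered.

In $P_i$, the policy $\pi_i$ is optimal at every context. This instance is $(\alpha,0)$-covered if $\alpha\le\rho+1/k$, and it is always $(\alpha,\gamma)$-covered.

**Proof of Theorem 4.** Note that $\bar d\ge1$.

(a) Put $\gamma_0=\min\{1/4,\sqrt{(K-1)\bar d/T}\}$, and consider three choices of parameters.

| $k$ | $\rho$ | $\gamma$ |
|---|---|---|
| $\min\{K-1,\lfloor1/\alpha\rfloor\}$ | $0$ | $\min\{\gamma_0,\sqrt{\lfloor1/\alpha\rfloor\bar d/T}\}$ |
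| $K-1$ | $\alpha$ | $\min\{\gamma_0,\ \bar d/(32\alpha n)\}$ |
| $K-1$ | $0$ | $\min\{\gamma_0,\ \Delta\}$ |

Each choice makes all $N+1$ instances $(\alpha,\Delta)$-covered. Each satisfies $\gamma^2T\le k\bar d$ and $\gamma\rho n\le\bar d/32$.

Take the choice with the largest $\gamma$. Since $T\ge1024$, the first row shows that $\gamma\ge32/T$. Lemma 4 below, with $B=\gamma T/384$, gives expected regret at least $\gamma T/384$ on some instance. This is the claimed bound.

(b) Take $k=\lfloor1/\alpha\rfloor$, $\rho=0$, $B=\epsilon T$ and $\gamma=\min\{1/4,\ k\bar d/(192\epsilon T)\}$. For small enough $c$, the assumption on $\epsilon$ gives $B\le\gamma T/384$ and $\gamma\ge32/T$. Lemma 4 then gives expected regret at least $\gamma T/48$ on an $(\alpha,0)$-covered instance. ∎

**Lemma 4.** *Suppose $32/T\le\gamma\le1/4$, $\ B\le\gamma T/384$ and $\gamma(12B/k+\rho n)\le\bar d/16$. If an active learner has expected regret at most $B$ on $P_0$, then it has expected regret at least $\gamma T/48$ on some $P_i$.*

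**Proof.** Let $X$ count the rounds with $a_t\ne0$. Under $P_0$, each such round costs at least $1/12$ in expectation, so $\mathbb E_0X\le12B$.

*The likelihood ratio.* Include in the transcript the branch that produced each label. A *step* is a warm-start example or a round. What a step reveals about its hidden action is exactly that $h\in O$, where $O$ is $\mathcal A$, a singleton, or the complement of a singleton. The likelihood ratio of the step, of $P_i$ to $P_0$, is $I(x^i\in O)/\xi(O)$.

Let $W$ be the running product of the factors $1/\xi(O)$. It is nondecreasing. Let $V$ be the set of $i\in[N]$ consistent with all steps so far. Then $M=W|V|/N$ is the likelihood ratio of $\frac1N\sum_iP_i$ to $P_0$. It is a $P_0$-martingale with mean one.

*Bounding $W$.* Work under $P_0$ and let $\ell=\ln(eKT)$. The reward of a nonzero action adds to $\ln W$, in expectation, a binary entropy of at most $(\gamma/k)\ell$.

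A label reveals $h$ with probability $\rho/3$. It then adds the entropy of $h$ given any reward already observed. That entropy is at most $H(\xi)/(1-\gamma)\le\frac43\gamma\ell$. So the final value of $W$ satisfies
$$\mathbb E_0\ln W\le\gamma\,(12B/k+\rho n)\,\ell\le\tfrac1{16}\ln N.$$
Let $E=\{W\le\sqrt N,\ X\le\gamma T/4\}$. Two applications of Markov's inequality give $P_0(E)\ge3/4$.

*Bounding $M$.* In one step, $M$ changes by
$$\frac WN\sum_{i\in V}\Big(\frac{I(x^i\in O)}{\xi(O)}-1\Big).$$
For a fixed $O$, the summands are independent over the draw of $x$. They have mean zero and variance at most $1/\xi(O)$.

Given the past and $x$, a particular $O$ is observed with $P_0$-probability at most $\xi(O)$. There are at most $2K$ possible sets other than $\mathcal A$. So the conditional second moment of the change is at most
$$2K\,\frac{W^2|V|}{N^2}=2K\,\frac{WM}N.$$
Let $\tilde M$ be $M$ stopped when $W$ first exceeds $\sqrt N$. Summing over at most $n+T$ steps,
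$$\mathbb E_0(\tilde M-1)^2\le2K(n+T)/\sqrt N\le1/64.$$

*Conclusion.* On $E$ we have $M=\tilde M$. Therefore
$$\frac1N\sum_iP_i(E)=\mathbb E_0[\tilde M\,I(E)]\ge\frac34-\frac18=\frac58.$$
Choose $i$ with $P_i(E)\ge5/8$. The number of rounds with $x_t^i\ne0$ is binomial with mean $\gamma T\ge32$. By Chebyshev's inequality, it is at least $\gamma T/2$ with probability at least $7/8$.

So with probability at least $1/2$ under $P_i$, at least $\gamma T/4$ rounds have $x_t^i\ne0$ and $a_t=0$. Each of these rounds loses $1/6$ against $\pi_i$, and no round gains against it. The expected regret is at least $\gamma T/48$. ∎
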